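# Telling observed hubs from latent variables in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some variables of a sparse Gaussian graphical model are hidden, the marginal precision matrix is the difference of a sparse matrix and a low-rank positive semidefinite matrix. Known deterministic guarantees for separating the two by convex optimization limit the degrees of the observed variables in terms of the number $k$ of neighbors of a latent variable. They therefore exclude observed hubs.

We show that the usual $\ell_1$ plus trace semidefinite program needs no bound on the maximum degree. For latent variables with disjoint neighborhoods, it recovers the complete graph if the maximum *average* degree $D$ is small compared with $k$ and each observed variable touches less than half of each latent neighborhood. If these neighborhoods are also spread out in the observed graph and the loadings are flat, $D$ can be as large as $(1-o(1))k$. Neither constant, $1/2$ or $1$, can be improved by any method. Positivity is essential: without it, the program fails as soon as one degree exceeds $k^2$. The second threshold rests on a sharp inequality for the $\ell_1$ mass that a positive semidefinite matrix can place on a sparse graph.

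## 1 Introduction

Graphical models are often fitted to systems, such as gene networks, in which a few variables interact with many others. In the same systems, some influential variables are usually not measured. Both are nodes of large degree in the complete graph, and an estimator has to tell them apart.

The standard approach to unobserved variables is due to Chandrasekaran et al. (2012). It splits the marginal precision matrix into a sparse part, penalized by the $\ell_1$ norm, and a positive semidefinite (p.s.d.) part, penalized by the trace. Vinyes and Obozinski (2018) consider latent variables that each act on only $k$ observed variables, and replace the trace by a gauge $\Omega$ that favors sparse factors. They prove that the complete graph is recovered under conditions that include $k_0\le\sqrt k/7$, where $k_0$ is the largest number of nonzeros in a row of the sparse part.

In their model $k$ may be tiny compared with the number $p$ of observed variables. An observed variable can then easily have many more neighbors than any latent one. This suggests a question: *can a convex program recover small latent variables in the presence of much larger observed hubs?*

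We answer positively, in the infinite data setting of Vinyes and Obozinski. No new penalty is needed, since the trace program already does so. The maximum degree can be replaced by the maximum average degree, which is below 2 for trees and below 6 for planar graphs. What has to be limited about a hub is the fraction of each latent neighborhood that it touches. For each of these two quantities we find the sharp threshold, in the regime where it is the only obstruction.

Section 2 discusses earlier results and Section 3 sets up the model. Section 4 presents the inequality for p.s.d. matrices. Section 5 states the recovery theorems and their limits, and Section 6 proves the theorems. Section 7 works out two examples.

## 2 Related Work

Deterministic conditions for sparse plus low-rank decomposition originate with Chandrasekaran et al. (2011). Let $\beta$ be the largest diagonal entry of the projector onto the range of the low-rank part, so that $\beta=1/k$ for disjoint flat factors of size $k$. Their degree condition asks that $k_0\sqrt\beta$ be small. Hsu et al. (2011) and Chen et al. (2013) improved this to $k_0\beta$ small. For a p.s.d. low-rank part, $k_0\beta\le1/15$ suffices by Hsu et al. (2011).

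To our knowledge, this is still the best order under worst-case assumptions. Recent analyses of latent variable graphical models also work with the maximum degree (Engelke and Taeb, 2024; Peng and Shen, 2026). Results for uniformly random supports (Candès et al., 2011) do not model hubs. Outlier pursuit (Xu et al., 2012) tolerates entirely corrupted columns, but does not recover the low-rank part on them.

A separate line of work designs penalties for graphs with hubs when all variables are observed (Tan et al., 2014; Wang et al., 2023).

A p.s.d. constraint makes the spectral condition on a dual certificate one-sided. This is well known, and it has been exploited in phase retrieval (Demanet and Hand, 2014). Vinyes and Obozinski (2018) state their optimality conditions in this form, but verify them through operator norms. Our certificates may have arbitrarily large operator norm.

Completing a matrix given on the edges of a graph so as to minimize its largest eigenvalue goes back to the theta function of Lovász (1979). For related bounds on quadratic forms over graphs, see Alon et al. (2006). Here the signs on the edges are arbitrary, and the free entries must also stay bounded.

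### Notations

For a matrix $X$, $\|X\|_1$ and $\|X\|_\infty$ are entrywise norms, $\|X\|_{\rm op}$ is the operator norm, and $\|X\|_{\rm row}=\max_a\sum_b|X_{ab}|$. We use repeatedly that $\|XY\|_\infty\le\|X\|_{\rm row}\|Y\|_\infty$, and that $\|X\|_{\rm op}\le\|X\|_{\rm row}$ for symmetric $X$. We write $|X|$ for the entrywise absolute value and $X\circ Y$ for the entrywise product. For a set $\mathcal E$ of index pairs, $X_{\mathcal E}$ is $X$ with all other entries set to zero. We set $\operatorname{sign}(0)=0$.

## 3 Gaussian Graphical Models with Latent Variables

Let $K$ be the precision matrix of a Gaussian vector with $p$ observed coordinates $O$ and $h$ hidden coordinates $H$. The observed variables have precision matrix $K_{OO}-K_{OH}K_{HH}^{-1}K_{HO}$. We call its negative $M$, so that
$$M=S^*+L^*,\qquad S^*=-K_{OO},\qquad L^*=K_{OH}K_{HH}^{-1}K_{HO}\succeq0 .$$
Any symmetric $S^*$ and p.s.d. $L^*$ arise in this way once a large multiple of the identity is subtracted from $S^*$.

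The *observed graph* $G$ has an edge $a\sim b$ when $a\ne b$ and $S^*_{ab}\neq0$. We denote by $\operatorname{dist}$ its graph distance and by $N_\ell(a)$ the ball of radius $\ell$ around $a$. The support $\mathcal E$ of $S^*$ consists of the ordered pairs at distance at most one, and $A$ denotes its indicator matrix. A *sign pattern* is a symmetric matrix $\sigma$ with entries $\pm1$ on $\mathcal E$ and zero elsewhere.

We study the semidefinite program
$$\min\ \gamma\|S\|_1+\operatorname{tr}(L)\quad\text{s.t.}\quad S+L=M,\quad L\succeq0. \tag{1}$$

**Definition 1.** Problem (1) *recovers* $(S^*,L^*)$ *with constant* $c$ if, for every symmetric $E$, every optimum $(\hat S,\hat L)$ of (1) with $M+E$ in place of $M$ satisfies $\|\hat L-L^*\|_1\le c\|E\|_1$.

Taking $E=0$ shows that $(S^*,L^*)$ is then the unique optimum of (1). In general, $E$ may be the error of any preliminary estimate of $M$.

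The gauge $\Omega(L)$ of Vinyes and Obozinski equals $\operatorname{tr}(L)$ if $L$ is a sum of matrices $uu^\top$ with $k$-sparse $u$, and is infinite otherwise. Their program is thus (1) with a smaller feasible set. Our recovery theorems hold for it too, with the same proofs, whenever $\Omega(L^*)<\infty$.

## 4 Maximum average degree and p.s.d. matrices

**Definition 2.** The *maximum average degree* of $G$ is
$$D=\max_{V\ne\emptyset}\frac{2e(V)}{|V|},$$
where $e(V)$ is the number of edges with both ends in $V$.

We always have $D+1\le k_0$, and the gap can be arbitrarily large. For $0<q\le1$, define a weight matrix $W$ by $W_{ab}=1$ on $\mathcal E$ and $W_{ab}=q^{\operatorname{dist}(a,b)-1}$ elsewhere, with $W_{ab}=0$ between different components. Let
$$\Theta_q=\max\Big\{D+1,\ \frac{1+q}{2q}\,D\Big\}.$$

**Theorem 1 (p.s.d. matrices do not concentrate on sparse graphs).** *For every sign pattern $\sigma$, there is a symmetric matrix $C$ with*
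$$C_{\mathcal E}=\sigma,\qquad |C|\le W\ \text{entrywise},\qquad C\preceq\Theta_qI .$$
*Consequently, every $L\succeq0$ satisfies*
$$\|L_{\mathcal E}\|_1\le\sum_{(a,b)\notin\mathcal E}W_{ab}|L_{ab}|+\Theta_q\operatorname{tr}(L). \tag{2}$$

For $q=1$ this gives
$$\|L_{\mathcal E}\|_1\le\|L_{\mathcal E^c}\|_1+(D+1)\operatorname{tr}(L).$$
In particular, if $L^*=0$ and $\gamma(D+1)<1$, problem (1) returns no latent variable, however large the hubs are.

Both terms of $\Theta_q$ are needed. For a clique and $L=\mathbf 1\mathbf 1^\top$, the constant in (2) must be at least $D+1$. For the other term, join a clique of size $d$ completely to an independent set of size $n$. Take $L=xx^\top$, with $x$ equal to $1$ on the clique and $d/(qn)$ elsewhere. As $n\to\infty$, $D$ tends to $2d$ and the required constant tends to $d(1+q)/q$.

## 5 Identifiability in the presence of hubs

We begin with the model of Vinyes and Obozinski, in which $K_{HH}$ is diagonal and the latent neighborhoods are disjoint. The sizes of the neighborhoods may be different and unknown.

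**Assumption 1.** $L^*=\sum_{i=1}^hs_iu^iu^{i\top}$, where $s_i>0$ and the $u^i$ are unit vectors with disjoint supports $I_i$ of sizes $k_i$.

Under this assumption, the sets $I_i$ and the vectors $\pm u^i$ can be read from the diagonal blocks of $L^*$. Recovering $(S^*,L^*)$ therefore gives the complete graph.

Let $P$ be the orthogonal projector onto the range of $L^*$. Besides $D$, we use
$$\beta=\max_aP_{aa}\qquad\text{and}\qquad\varepsilon_\ell=\max_{i,a}\frac{\sum_{b\in N_\ell(a)}|u^i_b|}{\|u^i\|_1}.$$
Under Assumption 1, $\beta=\max_i\|u^i\|_\infty^2$. We call $u^i$ *flat* if its nonzero entries have equal magnitude. For flat factors, $1/\beta$ is the smallest size $k_i$, and $\varepsilon_\ell$ is the largest fraction of a set $I_i$ that lies in a ball of radius $\ell$.

**Theorem 2 (hubs + sparse rank-one blocks).** *Under Assumption 1, suppose that*
$$\varepsilon_1+4\sqrt{\beta(D+1)}<\tfrac12 . \tag{3}$$
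*Then there are values $\gamma>0$ for which $\alpha:=\frac12-\varepsilon_1-\beta/\gamma-4(D+1)\gamma$ is positive, for instance $\gamma=\frac12\sqrt{\beta/(D+1)}$. For each of them, problem (1) recovers $(S^*,L^*)$ with constant $1/\alpha$.*

Since $1\le\|u^i\|_\infty\|u^i\|_1$, we have
$$\varepsilon_\ell\le\beta\max_{i,a}|I_i\cap N_\ell(a)|. \tag{4}$$
Hence (3) holds whenever $k_0\beta\le1/70$. Up to a constant, Theorem 2 thus contains the known guarantees for this model. But $k_0$ does not appear in (3), and it can be of order $p$ while all $k_i$ stay bounded.

For flat factors of size $k$, condition (3) lets $D$ be a small multiple of $k$. The next result reaches the optimal multiple when the neighbors of each latent variable are spread out in $G$.

**Theorem 3 (sharp bound on the average degree).** *Under Assumption 1, let $\bar\tau=\max_ik_i\|u^i\|_\infty^2$ and $0<\kappa<1$. Suppose that*
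$$\beta(D+1)\le1-\kappa,\qquad\text{and}\qquad\varepsilon_\ell\le\frac{\kappa^2}{200\bar\tau}\quad\text{for}\quad\ell=\Big\lceil\frac4\kappa\log\frac{200\bar\tau}{\kappa^2}\Big\rceil .$$
*Then problem (1) with $\gamma=(1-\kappa/2-\kappa^2/16)/(D+1)$ recovers $(S^*,L^*)$ with constant $800/\kappa^2$.*

Theorem 2 is a special case of a statement that does not need disjoint supports.

**Theorem 4 (hubs + a general p.s.d. matrix).** *Let $L^*\succeq0$ be arbitrary. Let $\Pi$ be any $p\times p$ matrix with $P\Pi=P$, and let $\Lambda\ge\|\Pi\|_{\rm row}$. Set*
$$\varepsilon=\big\||\Pi|A\big\|_\infty,\qquad m=\tfrac12(1+\Lambda)(D+1).$$
*If $\gamma>0$ and $\alpha:=\frac12-\varepsilon-\beta/\gamma-4m\gamma>0$, then problem (1) recovers $(S^*,L^*)$ with constant $1/\alpha$.*

For example, let $U=[u^1,\dots,u^h]$ have linearly independent $k$-sparse unit columns, with $\|u^i\|^2_\infty\le\bar\tau/k$. Suppose that each variable lies in at most $\mu$ supports and that $\|(U^\top U)^{-1}\|_{\rm row}\le\chi$. With $\Pi=P=U(U^\top U)^{-1}U^\top$ we get
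$$\|\Pi\|_{\rm row}\le\mu\chi\sqrt{\bar\tau},\qquad\varepsilon\le\mu\chi\sqrt{\bar\tau}\,\varepsilon_1,\qquad\beta\le\mu\chi\bar\tau/k .$$
For bounded $\mu$, $\chi$ and $\bar\tau$, the pair $(S^*,L^*)$ is therefore recovered once $\varepsilon_1$ and $(D+1)/k$ are small constants.

### 5.1 An informal account of the role of positivity

A dual certificate $Q$ for (1) must equal $\gamma\operatorname{sign}(S^*)$ on $\mathcal E$, have entries at most $\gamma$ in magnitude, and satisfy $Q\preceq I$. Consider a hub $a$ of degree $n$, and let $z$ be the vector of signs of its edges. It contributes $\gamma(e_az^\top+ze_a^\top)$ to $Q$, with eigenvalues $\pm\gamma\sqrt n$. This seems to force $\gamma\le n^{-1/2}$.

However, the entries of $Q$ between non-adjacent neighbors of the hub are free, and for $t>0$,
$$e_az^\top+ze_a^\top-\tfrac1tzz^\top=t\,e_ae_a^\top-\tfrac1t(te_a-z)(te_a-z)^\top\preceq tI .$$
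Entries of size $1/t$ thus bring the top eigenvalue down to $t$, whatever $n$ is. The price is a very negative eigenvalue, which the condition $Q\preceq I$ ignores. It remains to do this for all hubs at once, compatibly with $L^*$.

### 5.2 Sufficient optimality conditions

We use approximate certificates in the spirit of Gross (2011), one for each sign pattern. Stability then follows by the null space argument of compressed sensing (Cohen et al., 2009).

**Proposition 1.** *Let $\delta>0$. Suppose that for every sign pattern $\sigma$ there is a symmetric $Q$ such that*

- **(L)** *$QP=P$ and $Q\preceq I$;*
- **(S)** *$\sigma_{ab}Q_{ab}\ge\gamma+\delta$ on $\mathcal E$, and $|Q_{ab}|\le\gamma-\delta$ on $\mathcal E^c$.*

*Then problem (1) recovers $(S^*,L^*)$ with constant $2\gamma/\delta$.*

Writing $P^\perp=I-P$, condition (L) holds for every matrix $Q=P+P^\perp XP^\perp$ with $X\preceq I$.

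### 5.3 Limits of the results

No analysis of the nuclear norm program can give Theorems 2 to 4, because that program does not tolerate hubs.

**Proposition 2 (positivity is necessary).** *Under Assumption 1, suppose that $k_0>\min_ik_i^2$. Then there is no $\gamma>0$ for which $(S^*,L^*)$ minimizes $\gamma\|S\|_1+\|L\|_*$ subject to $S+L=M$.*

The constant $1/2$ in Theorem 2 and the constant $1$ in Theorem 3 are limits of identifiability.

**Proposition 3 (sharpness).** *For every odd $k\ge3$, each of the following classes contains two different models with the same $M$. All four models satisfy Assumption 1 with flat factors of size $k$.*

1. *$D<2$ and $\varepsilon_1=\frac12+\frac1{2k}$.*
2. *$\beta(D+1)\le1$ and $\varepsilon_\ell=1/k$ for every $\ell$.*

Finally, the radius $\ell$ in Theorem 3 cannot be replaced by 1.

**Proposition 4.** *For arbitrarily large $k$, there is a model satisfying Assumption 1 with flat factors of size $k$, $\varepsilon_1=1/k$ and $\beta(D+1)\le0.9$, such that $(S^*,L^*)$ is not an optimum of (1) for any $\gamma>0$.*

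## 6 Proofs of main theorems

We first prove Theorem 1, then Theorem 4 and its special case Theorem 2, and finally Theorem 3. The propositions and Lemma 1 are proved in the appendix.

### 6.1 Proof of Theorem 1

Let $\mathcal K_\sigma$ be the set of symmetric matrices that have zero diagonal, agree with $\sigma$ on the edges, and satisfy $|C_{ab}|\le W_{ab}$ on $\mathcal E^c$. Define
$$\theta(\sigma)=\min_{C\in\mathcal K_\sigma}\lambda_{\max}(C),\qquad\theta=\max_\sigma\theta(\sigma).$$
Restoring the diagonal of $\sigma$ raises the largest eigenvalue by at most one. It therefore suffices to show $\theta+1\le\Theta_q$, and we may assume $\theta>0$.

**A saddle point.** Fix $\sigma$ with $\theta(\sigma)=\theta$. By the minimax theorem, $\langle C,L\rangle$ has a saddle point $(C,L)$ on $\mathcal K_\sigma\times\{L\succeq0:\operatorname{tr}L=1\}$, with value $\theta=\lambda_{\max}(C)$. The p.s.d. matrices $\theta I-C$ and $L$ are orthogonal, so
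$$CL=\theta L. \tag{5}$$
Since $C$ minimizes $\langle\cdot,L\rangle$, we have $C_{ab}L_{ab}=-W_{ab}|L_{ab}|$ on $\mathcal E^c$.

We also have $C_{ab}L_{ab}=|L_{ab}|$ on the edges. Otherwise, a pattern $\sigma'$ that agrees with the signs of $L$ would satisfy
$$\theta(\sigma')\ge\min_{C'\in\mathcal K_{\sigma'}}\langle C',L\rangle>\langle C,L\rangle=\theta .$$

**Consequences of (5).** Let $V=\{c:L_{cc}>0\}$, and note that $L$ vanishes outside $V\times V$. For $c\in V$ put
$$r_c=\sum_{b\sim c}|L_{bc}|,\qquad f_c=\sum_{b:\,(b,c)\notin\mathcal E}W_{bc}|L_{bc}| .$$
The entry $(c,c)$ of (5) reads
$$r_c-f_c=\theta L_{cc}, \tag{6}$$
so $r_c>0$.

Now let $a\sim c$. If $\operatorname{dist}(b,c)\ge2$, then $\operatorname{dist}(a,b)\ge\operatorname{dist}(b,c)-1$, and hence $|C_{ab}|\le W_{bc}/q$. Since $C_{aa}=0$, the entry $(a,c)$ of (5) gives
$$\theta|L_{ac}|\le L_{cc}+(r_c-|L_{ac}|)+f_c/q .$$
Using (6) to eliminate $r_c$, we obtain
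$$|L_{ac}|\le L_{cc}+\frac{1+q}{q(\theta+1)}\,f_c. \tag{7}$$

**A bound for each edge.** For adjacent $a,c\in V$, let
$$x_{ac}=\frac{\theta|L_{ac}|}{r_c},\qquad y_c=\frac{\theta L_{cc}}{r_c}=1-\frac{f_c}{r_c}\in(0,1],\qquad\nu=\frac{\theta(1+q)}{(\theta+1)q}.$$
Inequality (7) becomes $x_{ac}\le y_c+\nu(1-y_c)$. Positivity of $L$ gives $x_{ac}x_{ca}\le y_ay_c$. We claim that
$$x_{ac}+x_{ca}\le\max\{2,\nu\}. \tag{8}$$
This is clear if both terms are at most one. If, say, $x_{ac}>1$, then $x_{ca}\le y_ay_c\le y_c$. The sum is then at most $2y_c+\nu(1-y_c)$, which proves (8).

**Counting.** For each $c\in V$, the numbers $x_{ac}$ sum to $\theta$ over the neighbors $a\in V$ of $c$. Summing (8) over the edges inside $V$ gives
$$\theta|V|\le e(V)\max\{2,\nu\}\le\tfrac12D|V|\max\{2,\nu\}.$$
Thus $\theta\le D$ or $\theta\le D\nu/2$. The second alternative is $\theta+1\le\frac{1+q}{2q}D$. In both cases $\theta+1\le\Theta_q$.

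To deduce (2) for an arbitrary $L\succeq0$, choose $\sigma$ with $\sigma\circ L=|L_{\mathcal E}|$ and expand $\langle C,L\rangle\le\Theta_q\operatorname{tr}(L)$. ∎

### 6.2 Proof of Theorems 4 and 2

We use the fractional form of the orientation theorem of Hakimi (1965).

**Lemma 1.** *There is an entrywise nonnegative matrix $B$ with $B+B^\top=A$ and $\|B\|_{\rm row}\le(D+1)/2$.*

The edges of a hub are thus stored mostly in its column of $B$, and every row is light.

**Removing the latent directions.** Fix a sign pattern $\sigma$ and let
$$Z=B\circ\sigma,\qquad R=\Pi Z,\qquad Y=Z-R .$$
Then $Z+Z^\top=\sigma$, and $PY=0$ because $P\Pi=P$. Since $|Z|\le A$ entrywise,
$$\|R\|_\infty\le\varepsilon,\qquad\|Y\|_\infty\le1+\varepsilon,\qquad\|R\|_{\rm row}\le m,\qquad\|Y\|_{\rm row}\le m .$$

The matrix $Y+Y^\top$ differs from $\sigma$ by $R+R^\top$, whose entries can reach $2\varepsilon$. To avoid losing this factor two, let $F$ be the entrywise soft-thresholding of $R+R^\top$ at level $\varepsilon$. It is symmetric, and
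$$\|Y+Y^\top+F-\sigma\|_\infty\le\varepsilon. \tag{9}$$
Moreover $|F_{ab}|=(|R_{ab}+R_{ba}|-\varepsilon)_+\le|R_{ab}|$. Hence $\|F\|_{\rm op}\le\|F\|_{\rm row}\le m$.

**The certificate.** Put $x=m\gamma$ and $y=\beta/\gamma$. The hypothesis is $\varepsilon+y+4x<\frac12$, so $x<\frac18$ and $y<\frac12$. Let $t=\frac1{2\gamma}-m>0$, and define
$$X=Y+Y^\top+F-\tfrac1tYY^\top,\qquad Q=P+2\gamma P^\perp XP^\perp .$$
Completing the square,
$$X=tI+F-\tfrac1t(tI-Y)(tI-Y)^\top\preceq(t+m)I=\tfrac1{2\gamma}I .$$
So $Q$ satisfies (L).

**Its entries.** Using $PY=0$, we have
$$\frac Q{2\gamma}=(Y+Y^\top+F)+\frac P{2\gamma}-\frac{YY^\top}t-\big(YP+PY^\top+FP+PF-PFP\big).$$
The first term is controlled by (9). We bound the other three.

- Since $P$ is p.s.d., $\|P\|_\infty=\beta$. The entries of $P/(2\gamma)$ are at most $y/2$ in magnitude.
- We have $\|YY^\top\|_\infty/t\le(1+\varepsilon)m/t=2x(1+\varepsilon)/(1-2x)$. This is at most $3x$, because $1+\varepsilon\le\frac32-4x\le\frac32(1-2x)$.
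- Each of the five matrices in the last bracket has entries at most $m\beta=xy$ in magnitude. For $PFP$, this follows from $\|Pe_a\|_2^2\le\beta$ and $\|F\|_{\rm op}\le m$. Their total is $5xy=xy+4xy\le x/2+y/2$.

Adding these bounds,
$$\Big\|\frac Q{2\gamma}-\sigma\Big\|_\infty\le\varepsilon+y+4x=\frac12-\alpha .$$
Thus (S) holds with $\delta=2\gamma\alpha$, and Proposition 1 proves Theorem 4.

**Disjoint supports.** Under Assumption 1, take
$$\Pi=\sum_i\frac{\operatorname{sign}(u^i)\,u^{i\top}}{\|u^i\|_1}.$$
Then $P\Pi=P$, $\|\Pi\|_{\rm row}\le1$ and $\||\Pi|A\|_\infty=\varepsilon_1$. Theorem 4 applies with $m=D+1$. The minimum of $\beta/\gamma+4(D+1)\gamma$ is $4\sqrt{\beta(D+1)}$, attained at the stated $\gamma$. This proves Theorem 2. ∎

### 6.3 Proof of Theorem 3

Let
$$n=D+1,\qquad q=1-\frac\kappa4,\qquad g=\frac{1-\kappa/2}n,\qquad\omega=\frac{\kappa^2}{100\bar\tau}.$$
We have $W_{ab}\le q^\ell$ for $b\notin N_\ell(a)$, and $q^\ell\le e^{-\kappa\ell/4}\le\omega/2$. Since also $\varepsilon_\ell\le\omega/2$, it follows that $\sum_bW_{ab}|u^i_b|\le\omega\|u^i\|_1$ for all $a$ and $i$. As $\|u^i\|_\infty\|u^i\|_1\le\sqrt{\bar\tau}$, we get
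$$\big\||P|W\big\|_\infty\le\sqrt{\bar\tau}\,\omega,\qquad\|P\|_{\rm row}\le\sqrt{\bar\tau}. \tag{10}$$

Fix a sign pattern $\sigma$, let $C$ be the matrix given by Theorem 1, and set
$$X=gC-W\circ P,\qquad Q=P+P^\perp XP^\perp .$$

**Condition (L).** Since $\Theta_q\le n/q$ and $1-\kappa/2\le q^2$, we have $gC\preceq qI$. The absolute row sums of $W\circ P$ are the diagonal entries of $|P|W$. By (10) and $\bar\tau\ge1$, this gives $\|W\circ P\|_{\rm op}\le\sqrt{\bar\tau}\,\omega\le1-q$. Hence $X\preceq I$.

**Condition (S).** Write $Q=(P+X)-(PX+XP-PXP)$. Entrywise, $|X|\le(g+\beta)W\le2W/n$. So (10) gives
$$\|PX+XP-PXP\|_\infty\le\frac2n\big(2\sqrt{\bar\tau}+\bar\tau\big)\omega\le\frac{6\kappa^2}{100\,n}.$$
On $\mathcal E$, the matrix $P+X$ equals $g\sigma$. On $\mathcal E^c$ we have $W_{ab}\le q$. Since $g-\beta\ge\kappa/(2n)$,
$$|(P+X)_{ab}|\le gW_{ab}+\beta(1-W_{ab})\le g-(1-q)(g-\beta)\le g-\frac{\kappa^2}{8n}.$$
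The stated parameter is $\gamma=g-\kappa^2/(16n)$. So (S) holds with
$$\delta=\Big(\frac1{16}-\frac6{100}\Big)\frac{\kappa^2}n=\frac{\kappa^2}{400n}.$$
Since $\gamma\le1/n$, Proposition 1 gives recovery with constant $800/\kappa^2$. ∎

## 7 Examples

### 7.1 A hub of linear degree

Let $G$ be any forest, so that $D<2$, and let the factors be disjoint and flat with $k_i\ge5000$. Then (3) holds as soon as $\varepsilon_1\le0.4$. A single observed variable may thus be adjacent to 40% of every latent neighborhood, with arbitrary signs and weights, and for arbitrarily large $p$. If the sizes $k_i$ stay bounded, the nuclear norm program fails on such models for large $p$, by Proposition 2.

### 7.2 Randomly placed latent variables

Suppose that every ball of radius $\ell$ in $G$ has at most $p^{1-\xi}$ vertices, for some $\xi>0$. Draw the $I_i$ uniformly at random among families of disjoint $k$-sets, and let $j=\lceil3/\xi\rceil$. For fixed $a$ and $i$,
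$$\mathbb P\big(|I_i\cap N_\ell(a)|\ge j\big)\le\binom kjp^{-\xi j}\le k^jp^{-3}.$$
By a union bound and (4), $\varepsilon_\ell\le3\beta/\xi$ with probability at least $1-k^j/p$. With $\ell$ as in Theorem 3, its spread hypothesis therefore holds with probability tending to one for any fixed $k\ge600\bar\tau^2/(\xi\kappa^2)$.

As an instance with $\ell=1$, take a preferential attachment graph in which each new vertex brings $d$ edges. Then $D\le2d$, while $k_0=p^{1/2+o(1)}$ with high probability (Flaxman et al., 2005). Using $\xi=1/3$, Theorem 2 recovers the complete graph with high probability for any fixed
$$k\ge100\,\bar\tau\,(2d+1).$$
In comparison, the condition of Vinyes and Obozinski needs $k\ge p^{1-o(1)}$, and that of Hsu et al. needs $k\ge p^{1/2-o(1)}$. The nuclear norm program fails unless $k\ge p^{1/4-o(1)}$.

## 8 Conclusion

Because the effect of latent variables is positive semidefinite, the $\ell_1$ plus trace program separates it from observed hubs of any size. The two obstructions are dense subgraphs and observed variables that cover half of a latent neighborhood. The program reaches the identifiability limit for each of them when it is the only obstruction present.

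We have not determined the exact boundary between these two regimes, and Proposition 4 shows that it is not simply the intersection of the two conditions. Our results concern the decomposition problem and its $\ell_1$ stability. Exact support recovery from a high-dimensional sample in the presence of hubs remains open.

## References

- N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. *Invent. Math.* 163, 2006.
- E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21, 2011.
- V. Chandrasekaran, P. Parrilo and A. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 2012.
- Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory* 59, 2013.
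- A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22, 2009.
- L. Demanet and P. Hand. Stable optimizationless recovery from phaseless linear measurements. *J. Fourier Anal. Appl.* 20, 2014.
- S. Engelke and A. Taeb. Extremal graphical modeling with latent variables via convex optimization. arXiv:2403.09604, 2024.
- A. Flaxman, A. Frieze and T. Fenner. High degree vertices and eigenvalues in the preferential attachment graph. *Internet Math.* 2, 2005.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57, 2011.
- S. L. Hakimi. On the degrees of the vertices of a directed graph. *J. Franklin Inst.* 279, 1965.
- D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory* 57, 2011. arXiv:1011.1518.
- L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory* 25, 1979.
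- C. Peng and X. Shen. Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010, 2026.
- K. M. Tan, P. London, K. Mohan, S.-I. Lee, M. Fazel and D. Witten. Learning graphical models with hubs. *J. Mach. Learn. Res.* 15, 2014.
- M. Vinyes and G. Obozinski. Learning the effect of latent variables in Gaussian graphical models with unobserved variables. arXiv:1807.07754, 2018.
- C. Wang, P. Tang, W. He and M. Lin. Learning the hub graphical Lasso model with the structured sparsity via an efficient algorithm. arXiv:2308.08852, 2023.
- H. Xu, C. Caramanis and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Trans. Inf. Theory* 58, 2012.

## A Supplementary material

### Proof of Proposition 1

Let $(\hat S,\hat L)$ be an optimum for the input $M+E$. Set $\Delta=\hat L-L^*$, so that $\hat S=S^*+E-\Delta$. Choose a sign pattern with $\sigma\circ\Delta=|\Delta_{\mathcal E}|$, and let $Q$ be the corresponding matrix.

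By (L), $(I-Q)L^*=0$ and $\langle I-Q,\hat L\rangle\ge0$. Together with (S), this gives
$$\operatorname{tr}(\Delta)\ge\langle Q,\Delta\rangle\ge\gamma\big(\|\Delta_{\mathcal E}\|_1-\|\Delta_{\mathcal E^c}\|_1\big)+\delta\|\Delta\|_1 .$$
On the other hand, $(S^*+E,L^*)$ is feasible and $S^*$ vanishes on $\mathcal E^c$. Hence
$$\operatorname{tr}(\Delta)\le\gamma\big(\|S^*+E\|_1-\|S^*+E-\Delta\|_1\big)\le\gamma\big(\|\Delta_{\mathcal E}\|_1-\|\Delta_{\mathcal E^c}\|_1+2\|E_{\mathcal E^c}\|_1\big).$$
Comparing the two bounds yields $\delta\|\Delta\|_1\le2\gamma\|E\|_1$. ∎

### Proof of Lemma 1

Give each edge one unit of mass to split between its endpoints, and give each vertex capacity $D/2$. A set of edges whose endpoints form the set $V$ has total mass at most $e(V)\le D|V|/2$. By the max-flow min-cut theorem, a feasible splitting exists. Let $B_{ab}$ be the mass that the edge $\{a,b\}$ sends to $a$, let $B_{aa}=1/2$, and set all other entries to zero. ∎

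### Proof of Proposition 2

If $(S^*,L^*)$ is optimal, some matrix $Q$ lies in both $\gamma\,\partial\|\cdot\|_1(S^*)$ and $\partial\|\cdot\|_*(L^*)$. The first inclusion gives $|Q_{ab}|\le\gamma$, with equality on $\mathcal E$. The second gives $\|Q\|_{\rm op}\le1$ and $u^{i\top}Qu^i=1$ for all $i$.

Each row of $Q$ has Euclidean norm at most one, so $\gamma\sqrt{k_0}\le1$. Also $1=u^{i\top}Qu^i\le\gamma\|u^i\|_1^2\le\gamma k_i$. Hence $k_0\le k_i^2$ for every $i$, a contradiction. ∎

### Proof of Proposition 3

In both cases, $c$ is large enough for the models to be valid.

1. Let $p=k$. Split $\{2,\dots,k\}$ into two halves, and let $A_1,A_2$ be the adjacency matrices of the stars joining vertex 1 to these halves. With $v=\mathbf 1-2e_1$, we have $\mathbf 1\mathbf 1^\top-vv^\top=2A_1+2A_2$. Therefore
$$(-cI-2A_1)+\mathbf 1\mathbf 1^\top=(-cI+2A_2)+vv^\top .$$
In both models $G$ is a forest and $\varepsilon_1=|N_1(1)|/k=(k+1)/(2k)$.

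2. Let $p=2k$, and let $v,w$ be the indicator vectors of two disjoint $k$-sets. Then
$$(-cI+ww^\top)+vv^\top=-cI+(vv^\top+ww^\top).$$
On the left, $G$ consists of a $k$-clique disjoint from the latent neighborhood, together with isolated vertices. On the right, $G$ has no edges. In both models $\beta=1/k$, $D+1\le k$ and $\varepsilon_\ell=1/k$. ∎

### Proof of Proposition 4

Let $j\ge28$, $k=9j-2$ and $h=28k$. The graph consists of:

- a clique $T_0$ of size $2j$;
- cliques $T_1,\dots,T_k$ of size $4j$, each completely joined to $T_0$;
- independent sets $J_1,\dots,J_k$ of size $h$, with $J_t$ completely joined to $T_t$.

Take $S^*$ positive on all edges. Partition $\bigcup_tJ_t$ into $h$ sets $I_i$, each containing one vertex of every $J_t$, and let $u^i=\mathbf 1_{I_i}/\sqrt k$. Then $\varepsilon_1=\beta=1/k$.

To bound $D$, split each edge inside $T_0,\dots,T_k$ equally between its ends. Charge each edge between $T_t$ and $T_0$ to its end in $T_t$, and each edge between $J_t$ and $T_t$ to its end in $J_t$. No vertex receives more than $4j$. Hence $D\le8j$, and $\beta(D+1)\le(8j+1)/(9j-2)\le0.9$.

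Suppose that $(S^*,L^*)$ is an optimum of (1). The first order conditions give a symmetric $Q\preceq I$ with $Qu^i=u^i$ for all $i$, $\|Q\|_\infty\le\gamma$, and $Q_{ab}=\gamma$ on the edges. From $u^{i\top}Qu^i=1$ we get $\gamma\ge1/k$.

Write $(I-Q)/\gamma$ as the Gram matrix of vectors $v_a$. Then $\|v_a\|^2\le k+1$. Inner products between distinct vertices are at most $1$, and they equal $-1$ on the edges. Moreover, $\sum_{a\in I_i}v_a=0$ for every $i$.

Let $z_t$ be the mean of the $v_a$ over $T_t$, and let $w_t$ be their mean over $J_t$. The mean over a clique of size $s$ has squared norm at most $(k+2)/s-1$. So, for $1\le t\le k$,
$$\|z_0\|^2\le\tfrac72,\qquad\|z_t\|^2\le\tfrac54,\qquad\|w_t\|^2\le1+\tfrac kh=\tfrac{29}{28}.$$
Let $\bar z=\frac1k\sum_{t=1}^kz_t$. Since $\langle\bar z,z_0\rangle=-1$, we have $\|\bar z\|^2\ge\frac27$. It follows that
$$\frac1k\sum_{t=1}^k\|z_t-\bar z\|^2\le\frac54-\frac27=\frac{27}{28}.$$
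Finally, $\sum_tw_t=0$ and $\langle w_t,z_t\rangle=-1$. The Cauchy–Schwarz inequality gives
$$1=\Big(\frac1k\sum_{t=1}^k\langle w_t,z_t-\bar z\rangle\Big)^2\le\frac{29}{28}\cdot\frac{27}{28}<1,$$
a contradiction. ∎
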